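# Dimension-free guarantees for observer-based detection of bias injection attacks, and the price of correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Teixeira choose an observer gain to maximize the Kullback–Leibler divergence (KLD) that the least detectable sensor bias injection attack (BIA) produces in the residual at a prescribed instant. Their one-step designs carry no guarantee relative to the optimum. We ask what fraction of the KLD in the *entire measurement record* an observer can be guaranteed to retain. The plant is detectable and stabilizable from its Gaussian noise, and the measurement noise is nonsingular.

If the process and measurement noises are independent, an explicit gain retains at least $1/50$ one step after onset. This holds in every dimension, and for all compromised sensor sets and impact weights at once. No constant above $1/4$ is possible. A second gain retains $1/900$ for all rates of a gradually injected bias. At each later finite instant $k$, some gain retains a fraction $e^{-O(k)}$, again independent of the plant. If the noises have canonical correlation $\varrho<1$, the best guaranteed fraction has exact order $1-\varrho$ for each fixed $k\ge1$.

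## 1. Introduction

An attacker who biases several sensors in a coordinated way can arrange for the offsets to nearly cancel in the residual of a monitoring observer [2]. Dong and Teixeira [1] therefore tune the observer against the least visible bias of prescribed impact, measuring visibility by the KLD of one residual sample. They prove that the Kalman gain is optimal at attack onset. One step later the problem is non-convex, and they approximate it by a linear matrix inequality (LMI) and by a bi-convex program, solved for example by alternating optimization (AO).

This leaves two questions. How far can these designs be from the best observer? How far can the best observer be from a detector that stores every measurement? We address both by comparing observers directly with the full record.

### 1.1. Related work

The KLD is a classical detectability measure [3] and was developed as a measure of attack stealthiness in [4]. The information in the full record is expressed through Kalman innovations, as in the likelihood-ratio method of Willsky and Jones [5]. Zhou and Zhu [6] show that a Kalman residual can be a poor fault indicator and improve it by post-filtering. Both [5] and [6] use memory beyond the observer state. In [1] and its predecessor [7], which treats onset and steady state, only the gain is free. We know of no earlier approximation guarantee for this problem at a finite instant after onset that is uniform over plants.

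Our proofs borrow three ideas: fictitious noise in observer design [8], the orthogonal freedom in gains that assign a given covariance [9], and the maximal-determinant argument behind Auerbach bases and maximal-volume submatrices [10].

### 1.2. Main contributions

All results hold under Assumption 2.1 below.

- **Constant-factor one-step design.** For independent noises, one Riccati equation and a few matrix decompositions give a gain within a factor $50$ of the record bound. Another gain is within a factor $900$ without knowing the injection rate, which is a prescribed parameter in [1] (Theorem 3.3).
- **Every finite instant.** For independent noises and each $k$, the loss is bounded independently of the plant and its dimensions (Theorem 3.5).
- **Limits on improvement.** The one-step fraction cannot be raised above $1/4$. For each fixed $k\ge1$, noise correlation reduces the best guaranteed fraction to order $1-\varrho$ (Theorem 3.6).
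- **Separation from existing designs.** On a two-state plant, the one-step LMI of [1] is infeasible and the Kalman gain is a fixed point of AO with value zero (Proposition 5.1).

As with the Kalman gain at onset, none of our gains depends on the compromised sensors or the impact weight. Sections 2 and 3 contain the problem and the main results. Section 4 describes the computation, Section 5 gives the example, and Section 6 concludes. One matrix lemma is proved in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2=v^\top Mv$, and $\preceq$ for the semidefinite order. The pseudoinverse of $M$ is $M^\dagger$, and $e_i$ is the $i$th coordinate vector.

## 2. Model Description and Problem Statement

### 2.1. System model

As in [1], the plant and the observer are
$$
\begin{aligned}
x(j+1)&=Ax(j)+Bu(j)+B_\omega\omega(j), & y(j)&=Cx(j)+D_\omega\omega(j)+y_a(j),\\
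\hat x(j+1)&=A\hat x(j)+Bu(j)+Lr_L(j), & r_L(j)&=y(j)-C\hat x(j),
\end{aligned}
$$
where $\omega$ is standard Gaussian white noise. Put $Q=B_\omega B_\omega^\top$ and $R=D_\omega D_\omega^\top$, and let $\Omega$ be the joint covariance of $(B_\omega\omega,D_\omega\omega)$.

The *noise correlation* $\varrho$ is the least nonnegative number such that $|p^\top B_\omega D_\omega^\top q|\le\varrho\|p\|_Q\|q\|_R$ for all $p,q$. Thus $\varrho=0$ means independent noises, as in the thermal example of [1], and
$$
(1-\varrho)\operatorname{diag}(Q,R)\preceq\Omega\preceq(1+\varrho)\operatorname{diag}(Q,R).\tag{1}
$$

**Assumption 2.1.** $(A,C)$ is detectable, $(A,B_\omega)$ is stabilizable, $R\succ0$, and $\varrho<1$.

A gain $L$ is *stabilizing* if $A_L=A-LC$ is Schur. Its stationary error covariance is denoted by $P(L)$, and its residual covariance is $\Sigma(L)=CP(L)C^\top+R$.

We use the following standard facts [11]. Under Assumption 2.1, the stationary Kalman gain $K$ exists and is stabilizing, and its attack-free residual is white. With $P_0=P(K)$ and $\Sigma_0=\Sigma(K)$, every stabilizing $L$ satisfies
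$$
P(L)-P_0=\sum_{i\ge0}A_L^i(L-K)\Sigma_0(L-K)^\top (A_L^i)^\top.\tag{2}
$$

### 2.2. BIA characterization

The observer is stationary when the attack starts at time $0$. For $j\ge0$,
$$
y_a(j)=\phi_jd,\qquad d=D_a\bar a,\qquad 0<\phi_0\le\phi_1\le\cdots,
$$
where $D_a$ selects the compromised sensors. We call $\phi$ the *profile*. A constant BIA has $\phi_j=1$. The gradual BIA of [1] has $\phi_j=1-(1-\beta)^{j+1}$, with rate $\beta\in(0,1]$.

The mean of $r_L(j)$ is $\Phi_j(L)d$, and its KLD from the attack-free residual is $d^\top\Psi_j(L)d$, where
$$
\Phi_j(L)=\phi_jI-\sum_{i=0}^{j-1}\phi_iCA_L^{j-1-i}L,\qquad
\Psi_j(L)=\tfrac12\Phi_j(L)^\top\Sigma(L)^{-1}\Phi_j(L).
$$
Given an impact weight $W\succeq0$ with $D_a^\top WD_a\ne0$, the objective of [1] is
$$
J_k(L)=\min\{d^\top\Psi_k(L)d:\ d=D_a\bar a,\ d^\top Wd\ge1\}.\tag{3}
$$

### 2.3. Problem statement

The Kalman residuals are independent and carry the same information as the measurements. The KLD of the whole record up to time $k$ is therefore $d^\top\mathcal I_kd$, where
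$$
\mathcal I_k=\sum_{j=0}^k\Psi_j(K)\succ0.
$$
By data processing, no statistic of this record has a larger KLD. Let $J_k^{\rm rec}$ be the value of (3) with $\mathcal I_k$ in place of $\Psi_k(L)$.

**Problem 2.2 (Guaranteed fraction of the record).** Determine
$$
c_k^*(\varrho)=\inf\ \sup_{L\text{ stabilizing}}\frac{J_k(L)}{J_k^{\rm rec}}
$$
for constant BIAs. The infimum is over all $D_a$, all $W$, and all plants of any dimension that satisfy Assumption 2.1 with noise correlation at most $\varrho$.

The Kalman filter spreads the information over $k+1$ samples, and its share at instant $k$ can be zero. An observer must collect the information into one sample, for all attack directions, without additional states.

## 3. Main results

Two lemmas prepare the constructions. We abbreviate $\|\cdot\|_{\Sigma_0^{-1}}$ to $\|\cdot\|_0$.

**Lemma 3.1 (Comparison with the record).** *Let $L$ be stabilizing.*

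1. *$\Psi_j(L)\preceq\mathcal I_k$ for $0\le j\le k$.*
2. *Let $\mathcal I_k'$ belong to the same plant with another admissible noise covariance $\Omega'$. If $\Omega\succeq\theta\Omega'$ with $\theta>0$, then $\mathcal I'_k\succeq\theta\mathcal I_k$.*
3. *If $P(L)\preceq\kappa P_0$, then*
$$
\|\Phi_j(K)d\|_0\le\|\Phi_j(L)d\|_0+\sqrt{\kappa-1}\sum_{i=0}^{j-1}\|\Phi_i(L)d\|_0.
$$

*Proof.* Subtracting the equations of two stabilizing observers gives
$$
r_{L'}(j)=r_L(j)+\sum_{i<j}CA_{L'}^{j-1-i}(L-L')r_L(i).\tag{4}
$$
Hence every linear combination $\zeta$ of the entries of $r_L(0),\dots,r_L(k)$ has the form $\sum_{i\le k}g_i^\top r_K(i)$. Whiteness and Cauchy–Schwarz yield
$$
(\mathbb E\zeta)^2\le2(d^\top\mathcal I_kd)\operatorname{Var}\zeta.\tag{5}
$$
Taking $\zeta=d^\top\Phi_j(L)^\top\Sigma(L)^{-1}r_L(j)$ proves part 1.

Equality holds in (5) for $\zeta=\sum_{j=0}^kd^\top\Phi_j(K)^\top\Sigma_0^{-1}r_K(j)$. Under $\Omega'$, this statistic has the same mean and at most $1/\theta$ times the variance. Applying (5) in that model proves part 2.

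For part 3, take means in (4) with $L'=K$. By (2) and $A_KP_0A_K^\top\preceq P_0$, each coefficient $X=CA_K^l(L-K)$ satisfies $X\Sigma_0X^\top\preceq(\kappa-1)\Sigma_0$. Its induced $\|\cdot\|_0$-norm is therefore at most $\sqrt{\kappa-1}$. ∎

Consequently, a single inequality $\Psi_k(L)\succeq c\,\mathcal I_k$ implies
$$
J_k(L)\ge c\,J_k^{\rm rec}\ge c\sup_{L'}J_k(L')\qquad\text{for all }D_a,\ W.\tag{6}
$$
This matrix inequality is invariant under changes of output coordinates. Until Section 3.3 we assume $\varrho=0$ and normalize $R=I$.

**Lemma 3.2 (Covariance certificate).** *Put $\mathcal F(X,L)=A_LXA_L^\top+Q+LL^\top$. If $X\succeq0$ and $\mathcal F(X,L)\preceq X$, then $L$ is stabilizing and $P(L)\preceq X$.*

*Proof.* Suppose $v^*A_L=zv^*$ with $v\neq0$ and $|z|\ge1$. The inequality forces $v^*B_\omega=0$ and $v^*L=0$. Then $v^*A=zv^*$, contradicting stabilizability. Iterating the inequality gives $P(L)\preceq X$. ∎

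Both constructions start from a Kalman filter that overstates the measurement noise. For $\lambda>1$, let $P$ be the Kalman error covariance for the noise pair $(Q,\lambda I)$. Using the gain $K$ in that model shows that
$$
P\preceq\lambda P_0.\tag{7}
$$
Rotate the outputs so that $\Pi=CPC^\top=\operatorname{diag}(\pi_i)$, and set $G=PC^\top\Pi^\dagger$. Then $PC^\top=G\Pi$ and $G\Pi G^\top\preceq P$. Moreover, $CGe_i=e_i$ if $\pi_i>0$, and $Ge_i=0$ otherwise. The Riccati equation reads
$$
P=Q+A\Big(P-G\operatorname{diag}\Big(\frac{\pi_i^2}{\pi_i+\lambda}\Big)G^\top\Big)A^\top.\tag{8}
$$

### 3.1. Observer design for one-step detectability

The sensors are more accurate than (8) assumes. We spend the difference on carrying the previous residual forward, rotated so that it cannot cancel the current attack signature.

**Theorem 3.3 (Constant-factor one-step design).** *Let Assumption 2.1 hold with $\varrho=0$. Formula (13) below gives stabilizing gains, independent of $D_a$ and $W$, with the following properties.*

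*(a) For a given profile, $\Psi_1(L)\succeq\frac1{50}\mathcal I_1$ and $P(L)\preceq2P_0$.*

*(b) A single gain satisfies $\Psi_1(L)\succeq\frac1{900}\mathcal I_1$ for all profiles with $\phi_1/\phi_0\in[1,2]$. This includes every rate $\beta\in(0,1]$.*

*Proof.* Scale the profile so that $\phi_0=1$, and write $\mu=\phi_1\ge1$. Then $\Phi_1(L)=\mu I-CL$. We use the following parameters.

| Case | $\mu_0$ | $\lambda$ | $m$ | $\tau$ | $\kappa=\lambda(1+m)$ | $s$ |
|---|---|---|---|---|---|---|
| (a) | $\mu$ | $4/3$ | $1/2$ | $1/4$ | $2$ | $1/3$ |
| (b) | $3/2$ | $7/5$ | $3$ | $7/2$ | $28/5$ | $1/\sqrt2$ |

Set $h_i=\max\{0,m\pi_i-\tau\}$, $H=\operatorname{diag}(h_i)$, $\bar\pi_i=\pi_i+h_i$, and
$$
\bar P=P+GHG^\top,\qquad \bar\Sigma=I+\Pi+H,\qquad \bar K=A\bar PC^\top\bar\Sigma^{-1}.\tag{9}
$$
Then $\bar\Sigma=I+C\bar PC^\top$ and $\bar P\preceq(1+m)P\preceq\kappa P_0$. In particular, $\bar\Sigma\preceq\kappa\Sigma_0$.

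*Step 1: one measurement removes the added covariance.* Let $P_+=\bar P-\bar PC^\top\bar\Sigma^{-1}C\bar P$. Since $\bar PC^\top=G(\Pi+H)$,
$$
P_+=P-G\operatorname{diag}\Big(\pi_i-\frac{\bar\pi_i}{1+\bar\pi_i}\Big)G^\top.
$$
We claim that
$$
Q+AP_+A^\top\preceq P.\tag{10}
$$
By (8), it suffices that $\bar\pi_i/(1+\bar\pi_i)\le\lambda\pi_i/(\pi_i+\lambda)$, or equivalently $\lambda h_i\le(\lambda-1)\pi_i\bar\pi_i$. This is clear if $h_i=0$. Otherwise it reduces to $6\pi_i^2-9\pi_i+4\ge0$ in case (a) and to $(4\pi_i-7)^2\ge0$ in case (b). Both always hold.

*Step 2: covariance has been added wherever the signature is weak.* Put $Z=(\mu_0I-C\bar K)\bar\Sigma(\mu_0I-C\bar K)^\top\succeq0$. Expanding gives
$$
Z+CAP_+A^\top C^\top=\mu_0^2I+C(\mu_0I-A)\bar P(\mu_0I-A)^\top C^\top.
$$
By (10), $Z\succeq\mu_0^2I-\Pi$. Thus $Z\succeq Z/3\succeq(I-\Pi)/3$ in case (a), and $Z\succeq\frac94I-\Pi$ in case (b). The inequality $h_i\ge m\pi_i-\tau$ is equivalent, respectively, to
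$$
\frac{1-\pi_i}{3}+h_i\ge\frac{1+\bar\pi_i}{9}\qquad\text{and}\qquad\frac94-\pi_i+h_i\ge\frac{1+\bar\pi_i}{2}.
$$
So $Z+H\succeq s^2\bar\Sigma$ in both cases. With
$$
M=\bar\Sigma^{-1/2}(\mu_0I-C\bar K)\bar\Sigma^{1/2},\qquad E=\bar\Sigma^{-1/2}H^{1/2},\qquad T=(MM^\top+EE^\top)^{1/2},\tag{11}
$$
this says that $T\succeq sI$.

*Step 3: the rotation.* Take polar decompositions
$$
T^{-1}M=N_1O_1,\qquad T^{-1}E=N_2O_2,\tag{12}
$$
with $N_i\succeq0$ and $O_i$ orthogonal. Define
$$
L=\bar K-GH^{1/2}O_2^\top O_1\bar\Sigma^{-1/2}.\tag{13}
$$
Completing the square and using (10),
$$
\mathcal F(\bar P,L)=Q+AP_+A^\top+(L-\bar K)\bar\Sigma(L-\bar K)^\top\preceq P+GHG^\top=\bar P.
$$
By Lemma 3.2, $L$ is stabilizing, $P(L)\preceq\kappa P_0$, and $\Sigma(L)\preceq\bar\Sigma$.

Since $N_1^2+N_2^2=I$, the matrices $N_1$ and $N_2$ commute, and $N_1+N_2\succeq I$. Also,
$$
\bar\Sigma^{-1/2}\Phi_1(L)\bar\Sigma^{1/2}=T(N_1+N_2)O_1+(\mu-\mu_0)I.
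$$
The least singular value of this matrix is at least $\sigma$, where $\sigma=1/3$ in case (a) and $\sigma=1/\sqrt2-1/2$ in case (b).

*Step 4: comparison with the record.* Let $\nu=\|\Phi_1(L)d\|_{\bar\Sigma^{-1}}$, so that $\nu^2\le2d^\top\Psi_1(L)d$. Step 3 and $\bar\Sigma\preceq\kappa\Sigma_0$ give
$$
\|d\|_0\le\sqrt\kappa\,\nu/\sigma,\qquad\|\Phi_1(L)d\|_0\le\sqrt\kappa\,\nu.
$$
By Lemma 3.1(3),
$$
2d^\top\mathcal I_1d=\|d\|_0^2+\|\Phi_1(K)d\|_0^2\le\kappa\Big[\frac1{\sigma^2}+\Big(1+\frac{\sqrt{\kappa-1}}{\sigma}\Big)^2\Big]\nu^2.
$$
The coefficient of $\nu^2$ is $2(9+16)=50$ in case (a) and is less than $853$ in case (b). ∎

### 3.2. Observer design for any finite instant

For $k\ge2$, the same gain acts several times, and a single rotation no longer controls the cancellations. The next lemma replaces it. Its constants do not depend on the dimension $p$.

**Lemma 3.4 (Evaluation of a matrix polynomial without cancellation).** *Let $k\ge1$, let $\mathcal V\subseteq\mathbb R^p$ be a subspace, and let $b_0,\dots,b_k\in\mathbb R^{p\times p}$, with $b_0$ a nonzero multiple of $I$. Suppose that*
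$$
\|b_jx\|\le\tfrac32\|x\|\quad(0\le j\le k),\qquad\|b_kx-x\|\le\tfrac12\|x\|\qquad\text{for all }x\in\mathcal V.
$$
*Then there is a real matrix $U$ with range in $\mathcal V^\perp$ such that $\sum_{j\ge0}\|U^j\|\le2k+5$ and*
$$
\sum_{j=0}^k\|b_jx\|\le(14k+34)(3e)^k\Big\|\sum_{j=0}^kU^{k-j}b_jx\Big\|\qquad\text{for all }x\in\mathbb R^p.
$$

*Proof.* See Appendix A. ∎

**Theorem 3.5 (Dimension-free guarantee at instant $k$).** *Let Assumption 2.1 hold with $\varrho=0$. For every $k\ge1$ and every profile, there is a stabilizing gain $L$, independent of $D_a$ and $W$, such that*
$$
\Psi_k(L)\succeq10^{-8}k^{-9}67^{-k}\,\mathcal I_k.
$$

*Proof.* Scale the profile so that $\phi_k=1$. Take $\lambda=16k^2$ in (8), and put $S=\Pi+\lambda I\preceq\lambda\Sigma_0$. Call coordinate $i$ *precise* if $\pi_i\ge2$, and let $\mathcal V$ be the span of the other coordinates.

*Step 1: a base observer.* Define $L_b=AG\operatorname{diag}(t_i)$, where $t_i=1$ for precise $i$ and $t_i=\pi_i/(\pi_i+\lambda)$ otherwise. Write $A_b=A-L_bC$. Then
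$$
\mathcal F(P,L_b)=Q+A\big(P-G\operatorname{diag}\big(2t_i\pi_i-t_i^2(1+\pi_i)\big)G^\top\big)A^\top.
$$
Each diagonal entry is at least $\pi_i^2/(\pi_i+\lambda)$. For precise $i$ this follows from $(\lambda-1)\pi_i\ge\lambda$, and for the others from $\lambda\ge1$. Thus $\mathcal F(P,L_b)\preceq P$ by (8). It follows that $L_b$ is stabilizing and
$$
P(L_b)\preceq\lambda P_0,\qquad\Sigma(L_b)\preceq S,\qquad A_bPA_b^\top\preceq P.\tag{14}
$$
From $A_bGe_i=(1-t_i)AGe_i$ we also obtain
$$
A_bGd=0\quad(d\in\mathcal V^\perp),\qquad L_bd=\lambda^{-1}A_bPC^\top d\quad(d\in\mathcal V).\tag{15}
$$

*Step 2: biases in $\mathcal V$ persist.* By (14), $\|S^{-1/2}CA_b^lP^{1/2}\|\le1$ for all $l\ge0$. For $d\in\mathcal V$, (15) therefore gives
$$
\|CA_b^lL_bd\|_{S^{-1}}\le\frac{\|d\|_\Pi}{\lambda}\le\frac{\sqrt{2(2+\lambda)}}{\lambda}\|d\|_{S^{-1}}\le\frac1{2k}\|d\|_{S^{-1}}.
$$
Put $b_j=S^{-1/2}\Phi_j(L_b)S^{1/2}$. Then $b_0=\phi_0I$, and $\|b_jx-\phi_jx\|\le\frac12\|x\|$ for $x\in\mathcal V$ and $j\le k$. Lemma 3.4 applies and supplies a matrix $U$.

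*Step 3: the precise coordinates serve as memory.* Set $\hat U=S^{1/2}US^{-1/2}$ and $L=L_b-G\hat U$. The range of $\hat U$ lies in $\mathcal V^\perp$, so $A_bG\hat U=0$ and $CG\hat U=\hat U$. Sylvester's determinant identity gives
$$
\det(I-zA_L)=\det(I-zA_b)\det(I-z\hat U).
$$
The powers of $U$ are summable, so $L$ is stabilizing. Identity (4) becomes $r_L(j)=r_{L_b}(j)+\hat Ur_L(j-1)$, and hence
$$
S^{-1/2}r_L(k)=\sum_{j\ge0}U^jS^{-1/2}r_{L_b}(k-j).
$$
With $x=S^{-1/2}d$, the mean of this vector is $y=\sum_{j=0}^kU^{k-j}b_jx$. By (14) and Minkowski's inequality, its covariance is at most $(2k+5)^2I$. Therefore
$$
\|y\|^2\le(2k+5)^2\cdot2d^\top\Psi_k(L)d.
$$

*Step 4: comparison with the record.* Lemma 3.1(3) for $L_b$, together with $S\preceq\lambda\Sigma_0$, gives $\|\Phi_j(K)d\|_0\le\lambda\sum_{i=0}^k\|b_ix\|$ for $j\le k$. By Lemma 3.4,
$$
d^\top\mathcal I_kd\le(k+1)\lambda^2(14k+34)^2(2k+5)^2(3e)^{2k}\,d^\top\Psi_k(L)d.
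$$
The coefficient is at most $2\cdot256\cdot48^2\cdot7^2\,k^9\,67^k<10^8k^967^k$. ∎

### 3.3. Limits on improvement and correlated noise

Put $c_1=1/50$, and $c_k=10^{-8}k^{-9}67^{-k}$ for $k\ge2$.

**Theorem 3.6 (Order of the guaranteed fraction).** *For every $k\ge1$ and $0\le\varrho<1$,*
$$
c_k\,\frac{1-\varrho}{1+\varrho}\ \le\ c_k^*(\varrho)\ \le\ \min\Big\{\frac{k^k}{(k+1)^{k+1}},\ 810k^2(1-\varrho)\Big\}.
$$
*In particular, $1/50\le c_1^*(0)\le1/4$.*

*Proof. Lower bound.* Design $L$ by Theorem 3.3(a) or Theorem 3.5 for the noise covariance $\operatorname{diag}(Q,R)$, and mark the quantities of that model by primes. By (1) and Lemma 3.1(2),
$$
\Psi_k(L)\succeq\frac{\Psi'_k(L)}{1+\varrho}\succeq\frac{c_k\,\mathcal I'_k}{1+\varrho}\succeq c_k\frac{1-\varrho}{1+\varrho}\,\mathcal I_k.
$$
Now apply (6).

*First upper bound.* Take $A=C=Q=D_a=W=1$ and $R=\varepsilon$, with independent noises. For $f=1-L\in(-1,1)$ we have $\Phi_k(L)=f^k$ and $\Sigma(L)\ge1/(1-f^2)$. Thus
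$$
2J_k(L)\le f^{2k}(1-f^2)\le k^k/(k+1)^{k+1}.
$$
Lemma 3.1(1), with $j=0$ and $L=1$, gives $2J_k^{\rm rec}\ge1/(1+2\varepsilon)$. Let $\varepsilon\to0$.

*Second upper bound.* This bound exceeds $1$ if $\varrho<2/\sqrt5$. Otherwise write $\varrho=t/\sqrt{1+t^2}$ with $t\ge2$, and take
$$
A=C=D_a=I_2,\qquad N=\begin{bmatrix}0&0\\t&0\end{bmatrix},\qquad W=\operatorname{diag}(t^2,1),
$$
$$
B_\omega=[\,I-N\ \ \ 0\,],\qquad D_\omega=[\,I\ \ \ t^{-1}I\,].
$$
This plant satisfies Assumption 2.1 and has noise correlation $\varrho$. For $F=I-L$,
$$
\Phi_k(L)=F^k,\qquad B_\omega-LD_\omega=[\,F-N\ \ \ {-t^{-1}}L\,].
$$

The gain $L=I-N$ has $\Sigma(L)=I+t^{-2}(I+LL^\top+NN^\top)\preceq\frac92I$. Averaging Lemma 3.1(1) over $j=0,1$ gives
$$
2\mathcal I_k\succeq(I+N^\top N)/9\succeq W/9.
$$
Hence $2J_k^{\rm rec}\ge1/9$.

Now let $L$ be any stabilizing gain and put $c=2J_k(L)$. We show that $c\le36k^2/t^2$, so we may assume $c>4/t^2$. Since $(F^k)^\top\Sigma(L)^{-1}F^k\succeq cW$, the matrix $F$ is invertible and
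$$
F^kW^{-1}(F^k)^\top\succeq c\,\Sigma(L)\succeq cI+cF^k(F-N)(F-N)^\top(F^k)^\top.\tag{16}
$$
Thus $c(F-N)(F-N)^\top\preceq W^{-1}$. The diagonal entries give $|F_{11}|<1/2$ and $|F_{21}-t|<t/2$.

Stability gives $|\operatorname{tr}F|<2$ and $|\det F|<1$. It follows that $|F_{22}|<5/2$, and then that $|F_{12}|<9/(2t)$. Therefore $\|e_1^\top FW^{-1/2}\|\le5/t$.

Both eigenvalues of $F$ lie in the unit disc, so Cayley–Hamilton gives $F^k=\alpha F+\alpha'I$ with $|\alpha|,|\alpha'|\le k$. The first diagonal entry of (16) now yields
$$
c\le\|e_1^\top F^kW^{-1/2}\|^2\le36k^2/t^2.
$$
Hence $J_k(L)/J_k^{\rm rec}\le324k^2/t^2$. Finally, $t^{-2}=(1-\varrho^2)/\varrho^2\le\frac52(1-\varrho)$. ∎

**Remark 3.7 (Source of the loss).** The upper bounds apply to every stabilizing gain, so no better optimization method can remove them. For fixed $k$, a gain that ignores the noise correlation already attains the best worst-case order in $1-\varrho$.

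## 4. Algorithm design

The one-step gains require neither a semidefinite program nor an initial guess.

**Algorithm 1 (One-step detection gain).**

1. Whiten the measurement noise and select a row of the table in Section 3.1.
2. Solve the Kalman Riccati equation for $(Q,\lambda I)$ and diagonalize $CPC^\top$.
3. Form the matrices in (9) and (11), and compute the polar decompositions (12).
4. Return (13) in the original output coordinates.

Apart from the Riccati equation, this uses a fixed number of dense matrix products and decompositions. The residual can be evaluated by the $\chi^2$ test of [1]. For $k\ge2$, our gain is defined through a determinant maximization, and we make no claim about the cost of computing it.

## 5. Numerical example

Consider constant BIAs on the following plant with independent noises:
$$
A=\operatorname{diag}(3/2,\,5/2),\qquad C=R=D_a=W=I_2,\qquad Q=I_2/2.\tag{17}
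$$
The Kalman filter decouples, and its first channel has error variance $2$ and gain $1$. Thus $(I-K)e_1=0$ and $J_1(K)=0$.

**Proposition 5.1 (Failure of the existing one-step designs).** *For (17), the LMI of [1, Theorem 3.5] is infeasible for every value $\gamma>0$ of its parameter. The Kalman gain is a fixed point of [1, Algorithm 1] with objective value zero.*

*Proof.* By a Schur complement, a feasible point of that LMI provides a stabilizing $L$, a matrix $Y$, and $X\succ0$ with
$$
Y+Y^\top\succ\gamma^{-1}Y^\top X^{-1}Y+\gamma L^\top XL.
$$
Since $Y+Y^\top\preceq\gamma^{-1}Y^\top X^{-1}Y+\gamma X$, we obtain $L^\top XL\prec X$. So $L$ is Schur and $\operatorname{tr}L<2$. But stability of $A-L$ forces $\operatorname{tr}L>\operatorname{tr}A-2=2$, a contradiction.

The bi-convex program [1, Theorem 3.4] maximizes $\theta\ge0$ under constraints that imply
$$
Y^\top(I-L)+(I-L)^\top Y-2Y^\top\tilde Z^{-1}Y\succeq\theta I,\qquad\tilde Z\succ0.
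$$
At $L=K$, the first diagonal entry forces $Ye_1=0$ and $\theta=0$. AO freezes $Y$ when it updates the gain, so that entry of the left-hand side remains zero for every $L$. Hence $K$ is again an optimal gain. ∎

For this plant, the two scalar Riccati equations give $J_1^{\rm rec}=1/6$, so Theorem 3.3(a) guarantees $J_1(L)\ge1/300$. Algorithm 1 returns $L\approx\operatorname{diag}(1.629,\,2.834)$ with $J_1(L)\approx0.047$, about 28% of the record bound.

## 6. Conclusions

Under Assumption 2.1, at every fixed finite instant after onset, an observer can retain a fraction of the available KLD that does not depend on the plant's size or dynamics. The best such fraction has order $1-\varrho$. For independent noises, the one-step problem of [1] has an explicit $50$-approximation.

The constants are not optimized, and the dependence on $k$ remains open. We have shown only that $c_k^*(0)$ lies between $e^{-O(k)}$ and $O(1/k)$. The exponential factor enters solely through the interpolation step in Appendix A.

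## Appendix A. Technical Proofs

*Proof of Lemma 3.4.* Put $b(z)=\sum_{j=0}^kz^{k-j}b_j$. Let the rows of $F$ be an orthonormal basis of $\mathcal V$, and let $q=p-\dim\mathcal V$. By hypothesis, $\|Fb_kF^\top-I\|\le1/2$.

A *configuration* is a list of $q$ pairs $(v_i,z_i)$, each consisting of a unit vector and a real node. Let $V$ be the square matrix with rows $F$ and $v_i^\top$. Let $\tilde V$ be the square matrix with rows $Fb_k$ and $v_i^\top b(z_i)$. The *weight* of the configuration is $|\det V\det\tilde V|$.

*Step 1: a configuration of maximal weight.* Take the $v_i$ to be an orthonormal basis of $\mathcal V^\perp$, and take all $z_i=z$. If $b_0=\alpha I$, the coefficient of $z^{kq}$ in $\det(\tilde VV^\top)$ is $\alpha^q\det(Fb_kF^\top)\ne0$. So some $z_*\in[-\frac12,\frac12]$ gives positive weight. Set
$$
\mathcal Z=\{z_*\}\cup\{-\tfrac12+\tfrac ik:\ 0\le i\le k\},\qquad\|x\|_*=\max_{z\in\mathcal Z}\|b(z)x\|.
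$$
By compactness, there is a configuration of maximal weight among those with nodes in $\mathcal Z$. Its weight is positive.

Collect its rows $v_i^\top$ with node $z$ into a block $V_z$. These rows are orthonormal. Otherwise, by Hadamard's inequality, replacing them with an orthonormal basis of their span would increase both determinants in absolute value. Replacing $V_z$ by $OV_z$, with $O$ orthogonal, gives another maximizer.

*Step 2: bounds on the inverse blocks.* Let $X_z$ and $Y_z$ be the column blocks of $V^{-1}$ and $\tilde V^{-1}$ that correspond to $V_z$. We claim that
$$
\|X_zw\|\le2\|w\|,\qquad\|Y_zw\|_*\le2\|w\|\qquad\text{for all }w.\tag{18}
$$
Let $\|w\|=1$, and rotate the block so that one of its rows is $v^\top=w^\top V_z$. The matching columns of the two inverses are $\xi=X_zw$ and $\eta=Y_zw$.

Replacing $(v,z)$ by any pair $(v',z')$ with $z'\in\mathcal Z$ multiplies the weight by $|v'^\top\xi|\,|v'^\top b(z')\eta|$. By maximality, this factor is at most $1$. For any vectors $f,g$, a unit vector bisecting the smaller angle between their lines satisfies $|v'^\top f|\,|v'^\top g|\ge\frac12\|f\|\|g\|$. Hence $\|\xi\|\,\|\eta\|_*\le2$.

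On the other hand, $v^\top\xi=v^\top b(z)\eta=1$, so both $\|\xi\|$ and $\|\eta\|_*$ are at least $1$. This proves (18).

*Step 3: the matrix $U$.* Define $U=\sum_{z\in\mathcal Z}zX_zV_z$. Then $FU=0$, $V_zU=zV_z$, and $U^j=\sum_zz^jX_zV_z$ for $j\ge1$. So the range of $U$ lies in $\mathcal V^\perp$, and
$$
\sum_{j\ge0}\|U^j\|\le1+2|\mathcal Z|\sum_{j\ge1}2^{-j}\le2k+5.
$$

Given $x$, let $y=\sum_{j=0}^kU^{k-j}b_jx$. Then $Fy=Fb_kx$ and $V_zy=V_zb(z)x$. Choose $x_0\in\mathcal V$ with $Fb_kx_0=Fy$. The hypotheses give $\|x_0\|\le2\|y\|$ and $\|x_0\|_*\le3\|x_0\|\le6\|y\|$. Since $Fb_k(x-x_0)=0$,
$$
x-x_0=\tilde V^{-1}\tilde V(x-x_0)=\sum_{z\in\mathcal Z}Y_zV_z\big(y-b(z)x_0\big).
$$
By (18),
$$
\|x\|_*\le(6+14|\mathcal Z|)\|y\|\le(14k+34)\|y\|.\tag{19}
$$

*Step 4: interpolation.* Interpolate $b(z)x$ at the nodes $-\frac12+\frac ik$, $0\le i\le k$. The absolute values of the coefficients of the $i$th Lagrange polynomial sum to at most $(3/2)^kk^k/(i!\,(k-i)!)$. Summing over $i$ gives
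$$
\sum_{j=0}^k\|b_jx\|\le\frac{3^kk^k}{k!}\|x\|_*\le(3e)^k\|x\|_*.
$$
Together with (19), this is the required inequality. ∎

## References

[1] J. Dong and A. M. H. Teixeira, Stealthy bias injection attack detection based on Kullback-Leibler divergence in noisy linear systems, arXiv:2601.14984, 2026.

[2] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, A secure control framework for resource-limited adversaries, *Automatica* 51, 2015.

[3] M. Basseville and I. V. Nikiforov, *Detection of Abrupt Changes: Theory and Application*, Prentice Hall, 1993.

[4] C.-Z. Bai, F. Pasqualetti, and V. Gupta, Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs, *Automatica* 82, 2017.

[5] A. S. Willsky and H. L. Jones, A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems, *IEEE Transactions on Automatic Control* 21, 1976.

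[6] J. Zhou and Y. Zhu, On the optimality of Kalman filter for fault detection, arXiv:2301.11573, 2023.

[7] F. E. Tosun et al., Kullback–Leibler divergence-based filter design against bias injection attacks, *European Journal of Control*, 2025. Cited as described in [1].

[8] J. C. Doyle and G. Stein, Robustness with observers, *IEEE Transactions on Automatic Control* 24, 1979.

[9] R. E. Skelton, T. Iwasaki, and K. M. Grigoriadis, *A Unified Algebraic Approach to Linear Control Design*, Taylor & Francis, 1998.

[10] S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemporary Mathematics* 280, 2001.

[11] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*, Prentice Hall, 2000.
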